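# Fixed-Order StableMDS: Non-Convergent Runs Without the Safeguard and a Tight Iteration Bound With It

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Multidimensional Scaling (WMDS) fits a layout to given distances by minimizing the stress. StableMDS (Fang et al., 2025) moves one point at a time, in a fixed or shuffled order, and was reported to reach an $\epsilon$-stationary point in $\mathcal O(\epsilon^{-2})$ iterations. That analysis bounds each partial gradient at a different moment. We show how much of the guarantee remains when the whole gradient must be small.

For the analyzed update, which has no safeguard against small denominators, a fixed order can fail completely. For an open set of instances, including Euclidean data with unit weights, we construct a special planar start from which the layout rotates forever. No two points ever coincide, and the gradient stays bounded away from zero. For a four-point Sammon mapping onto the line, a uniformly random start leads to a non-stationary limit with probability at least $1/3$.

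When denominators are clipped at $\delta\in(0,1]$, the method minimizes a smoothed stress. Its worst-case number of fixed-order sweeps is then $\Theta(\delta^{-1}\epsilon^{-2})$, for bounded distances and bounded initial suboptimality. With shuffling, the iterates converge almost surely, and the expected number of sweeps is bounded independently of $\delta$.

## 1 Introduction

Multidimensional Scaling represents objects by points whose distances resemble given dissimilarities. Its weighted form, WMDS, is used in dimensionality reduction and graph drawing. Given distances $\mathbf D=[d_{ij}]$ and weights $\mathbf W=[w_{ij}]$, it seeks a layout $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_n]^\top\in\mathbb R^{n\times p}$ that minimizes the stress

$$S(\mathbf Y):=\sum_{i<j}w_{ij}\left(\|\mathbf y_i-\mathbf y_j\|-d_{ij}\right)^2 .$$

Unit weights give ordinary metric scaling, and $w_{ij}=1/d_{ij}$ gives Sammon mapping.

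The standard solver, Stress Majorization, moves all points together. StableMDS (Fang et al., 2025) instead takes a gradient step for each point in turn. Its authors observe that the Hessian with respect to one point is bounded above, which yields a step size that never increases the stress. Their Proposition 3 finds, for each point, a moment within $\mathcal O(\epsilon^{-2})$ iterations at which its partial gradient is at most $\epsilon$. They conclude that the method always converges to a stationary point.

This conclusion needs all partial gradients to be small together. For a function with Lipschitz gradient that follows routinely, because small steps cause small changes in the gradient. The Hessian of the stress, however, is not bounded below. When a point jumps over a close neighbor, the force between them reverses, however short the jump. In a fixed order, close points can jump over one another indefinitely, so that the moving point is always pushed backward. The effect resembles dry friction.

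This leaves two questions: **whether the iterates approach a stationary point**, and **how many sweeps make the whole gradient small**. The answers depend on two details of the pseudocode that the original analysis does not use. One is the `shuffle` option. The other is a safeguard that clips denominators at a small constant, which we call $\delta$. Our contributions are as follows:

- We disprove the convergence claim for the analyzed update ($\delta=0$) in a fixed order. On the line, it can stall at a non-stationary layout from an open set of starts (Theorem 3). In the plane, from a specially chosen start, its accumulation points can form a whole circle of non-stationary layouts (Theorem 4). The latter occurs for unit weights and Euclidean data, and for all nearby instances.
- For $0<\delta\le1$, bounded distances and bounded initial suboptimality, we determine the worst-case number of fixed-order sweeps. It is $\Theta(\delta^{-1}\epsilon^{-2})$, with constants independent of $n$ and $p$ (Theorem 1).
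- We prove that shuffling gives almost sure convergence to a stationary point of the objective being minimized, for every $\delta\ge0$. The expected number of sweeps is bounded independently of $\delta$ (Theorem 2).

## 2 Background & Related Work

### 2.1 Preliminaries

The matrices $\mathbf W$ and $\mathbf D$ are symmetric and non-negative with zero diagonal, and the graph of positive weights is connected. Put $L_i:=\sum_jw_{ij}$. For $\delta\ge0$, define

$$\mathbf u_\delta(\mathbf x):=\frac{\mathbf x}{\max(\delta,\|\mathbf x\|)},\qquad 
\|\mathbf x\|_\delta:=\max_{\|\mathbf u\|\le1}\Big\{\langle\mathbf u,\mathbf x\rangle+\tfrac\delta2\big(1-\|\mathbf u\|^2\big)\Big\},$$

with $\mathbf u_0(\mathbf 0):=\mathbf 0$. The maximum is attained at $\mathbf u_\delta(\mathbf x)$. This is the Huber smoothing of the norm: $\|\mathbf x\|_\delta\ge\|\mathbf x\|$, with equality when $\|\mathbf x\|\ge\delta$. Let

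$$S_\delta(\mathbf Y):=\sum_{i<j}w_{ij}\left(\|\mathbf y_i-\mathbf y_j\|^2-2d_{ij}\|\mathbf y_i-\mathbf y_j\|_\delta+d_{ij}^2\right),$$

$$\mathbf g_i(\mathbf Y):=\sum_jw_{ij}\big(\mathbf y_i-\mathbf y_j-d_{ij}\mathbf u_\delta(\mathbf y_i-\mathbf y_j)\big).\tag{1}$$

Then $S_\delta\le S_0=S$. If $\delta>0$, or if no two points coincide, $2\mathbf g_i$ is the partial gradient of $S_\delta$.

We call a layout *stationary* if its Clarke subdifferential contains zero. The Clarke subgradients of $S$ are obtained from $2\mathbf g$ by giving each coincident pair an arbitrary vector $\mathbf u_{ij}=-\mathbf u_{ji}$ of norm at most one in (1).

### 2.2 StableMDS

An *update* of point $i$ is

$$\mathbf y_i\leftarrow\mathbf y_i-\mathbf g_i(\mathbf Y)/L_i.\tag{2}$$

A *sweep* updates every point once, and $\mathbf Y^{(t)}$ denotes the layout after $t$ sweeps. The *fixed order* is $1,\dots,n$. *Shuffling* draws an independent uniform permutation for each sweep.

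Equation (4) of Fang et al. (2025), which they analyze, is the case $\delta=0$. Their Algorithm 1 is the case $\delta>0$, with the clipping constant also written $\epsilon$. The update with $\delta=0$ appears earlier as the localized optimization of Gansner et al. (2004).

We measure progress by

$$G(\mathbf Y)^2:=\sum_i\frac{\|\mathbf g_i(\mathbf Y)\|^2}{L_i},\qquad T_\epsilon:=\inf\{t:G(\mathbf Y^{(t)})\le\epsilon\},\qquad\Delta:=S_\delta(\mathbf Y^{(0)})-\min S_\delta .$$

Up to factors depending only on $\mathbf W$, $G$ is the largest norm of a partial gradient. All statements assume exact arithmetic.

### 2.3 Majorization and Coordinate Descent

Every accumulation point of Stress Majorization is stationary (De Leeuw, 1977). Rotational invariance has long been recognized as an obstacle to proving that its layouts converge (De Leeuw, 2024). Theorem 4 shows that endless rotation actually occurs for the point-by-point method.

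Coordinate methods have well-known counterexamples on functions built for the purpose. Warga (1963) gives a convex kink at which no single coordinate can make progress. Powell (1973) gives cycling with steps that do not vanish. Bolte and Pauwels (2022) give non-convergence for a smooth convex function. Our examples use the stress itself. Its kinks are concave, the steps tend to zero, and each step minimizes a strongly convex majorizer.

The Kurdyka–Łojasiewicz theory proves convergence of descent methods on semi-algebraic functions, provided that the step controls a subgradient (Attouch et al., 2013). The stress is semi-algebraic, but this proviso fails in our examples.

Rates for non-convex cyclic descent, such as those of Cai et al. (2023), rest on Lipschitz gradients. With the steps (2), that type of argument loses the square of a Lipschitz constant of order $1/\delta$. Theorem 1 shows that the true loss is the first power.

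For differences of convex functions, Maskan et al. (2024) show that independent sampling of blocks needs no smoothness of the concave part. The first bound in Theorem 2 uses the same averaging idea. Gaps between cyclic and random orders on convex quadratics are studied by Sun and Ye (2021) and Lee and Wright (2019). Those gaps grow with the number of coordinates, whereas ours is unbounded already for four points.

## 3 Methodology

We first establish two facts about a sweep, and then derive bounds for each mode of the algorithm. All proofs are given in the Supplementary Materials.

### 3.1 Theoretical Foundation

Let $\mathbf s_i$ be the step of point $i$. Let $\mathbf c_{ij}$ be the change in $\mathbf u_\delta(\mathbf y_i-\mathbf y_j)$ caused by that step. The first lemma sharpens the descent inequality by accounting for these changes.

**Lemma 1.** *An update of point $i$ decreases $S_\delta$ by at least*

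$$L_i\|\mathbf s_i\|^2+\delta\sum_jw_{ij}d_{ij}\|\mathbf c_{ij}\|^2 .$$

**Lemma 2.** *Consider a sweep starting at $\mathbf Y$, and write $j\prec i$ if $j$ is updated before $i$. Then*

$$\mathbf g_i(\mathbf Y)=-L_i\mathbf s_i+\sum_{j\prec i}w_{ij}\mathbf s_j-\sum_{j\prec i}w_{ij}d_{ij}\mathbf c_{ji}.$$

The last sum can be large even when every step is small. Lemma 1 controls it only when $\delta>0$.

### 3.2 StableMDS with the Safeguard

**Theorem 1.**

*(a) Let $\delta>0$. For every instance, every start and every choice of sweep orders,*

$$\sum_{t\ge0}G(\mathbf Y^{(t)})^2\le\Big(4+\frac{\max\mathbf D}{\delta}\Big)\Delta,\qquad\text{and hence}\qquad T_\epsilon\le\Big(4+\frac{\max\mathbf D}{\delta}\Big)\frac{\Delta}{\epsilon^2}.$$

*(b) Let $0<\delta\le1$, $0<\epsilon\le1/\sqrt2$ and $p\ge1$. There is a four-point instance with all distances equal to $1$ and weights in $(0,1]$, and a start with $\Delta\le3$, for which the fixed order has*

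$$T_\epsilon\ge\frac1{64\,\delta\epsilon^2}-1 .$$

*For $\epsilon=1/\sqrt2$, all weights equal $1$.*

The worst case over instances with $\max\mathbf D\le1$ and $\Delta\le3$ is therefore $\Theta(\delta^{-1}\epsilon^{-2})$ for $\epsilon\le1/10$. If the clipping constant is set equal to the tolerance, this is $\Theta(\epsilon^{-3})$. The start in (b) is specially chosen and keeps the safeguard active. The lower bound also holds if $G$ is computed from the unsmoothed stress.

### 3.3 StableMDS with Shuffling

**Theorem 2.** *Let $\delta\ge0$ and $\Gamma^2:=2\sum_{i<j}w_{ij}d_{ij}^2$.*

*(a) With shuffling, every instance and start satisfy*

$$\mathbb E\,T_\epsilon\le\frac{n\Delta}{\epsilon^2}\qquad\text{and}\qquad\mathbb E\,T_\epsilon\le\Delta\max\Big(\frac{12}{\epsilon^2},\frac{24\,\Gamma}{\epsilon^3}\Big).$$

*(b) With shuffling, $\mathbf Y^{(t)}$ converges almost surely to a stationary point of $S_\delta$. If $\delta>0$, it converges to such a point for every choice of sweep orders.*

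*(c) If $\delta\le1/2$ and $0<\epsilon\le1/15$, there is a four-point instance and a start with $\Delta\le4$ such that $T_\epsilon\ge1/(160\epsilon^2)$ for every choice of sweep orders.*

Shuffling thus removes the factor $1/\delta$, and no order can lower the exponent $2$.

## 4 Counterexamples

In this section $\delta=0$ and the order is fixed. In both examples no two points ever coincide, so every update is an exact partial gradient step on $S$.

### 4.1 Stalling on the Line

**Theorem 3.** *Let $n=4$, $p=1$ and $R\ge36$. Take the Euclidean distance matrix with $d_{13}=d_{24}=1$ and all other distances $R$, and take $w_{ij}=1/d_{ij}$. Start from any four distinct numbers in $[0,1]$ such that $y_1,y_3$ both lie above, or both lie below, $y_2$ and $y_4$.*

*Then $G\ge1$ throughout the run, and the iterates converge to a non-stationary layout of stress $R+2$. From the same start, one iteration of Stress Majorization reaches stress at most $2/R$.*

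Independent uniform coordinates satisfy the hypothesis with probability $8/24=1/3$. The two pairs move apart by leapfrogging, and friction stops them at half their target distance.

### 4.2 Endless Rotation in the Plane

**Theorem 4.** *Let $n=41$ and $p\ge2$. There is an open set of instances $(\mathbf W,\mathbf D)$, containing one with unit weights and Euclidean distances, each of which has a planar start with the following properties.*

1. *No two points ever coincide, and $G$ is bounded below by a positive constant after every update.*
2. *There are a non-zero planar layout $\mathbf Y^*$ and angles $\theta_t=(C+o(1))\log t$, with $C>0$, such that $\mathbf Y^{(t)}$ is within $\mathcal O(1/t)$ of $\mathbf Y^*$ rotated by $\theta_t$.*
3. *The accumulation points are exactly the rotations of $\mathbf Y^*$ in its plane, and none of them is stationary.*

The construction uses two leapfrogging triples inside a ring of 35 points. One triple converges geometrically to the origin and acts as a pivot. The other approaches the origin at a distance of order $1/t$. It exerts a torque of order $1/t$ on the ring, and the resulting rotations have an infinite sum.

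The shape of this layout converges, although its orientation does not. If zero weights are allowed, one additional point makes the pairwise distances fail to converge as well (see the end of Section E).

**Table 1:** Guarantees for StableMDS. Stationarity refers to $S_\delta$. The last row assumes $\delta\le1$, small $\epsilon$, and bounded $\Delta$, $\Gamma$ and $\max\mathbf D$.

| | Fixed order, $\delta=0$ | Fixed order, $\delta>0$ | Shuffled, $\delta\ge0$ |
|---|---|---|---|
| $S_\delta$ is non-increasing | ✓ | ✓ | ✓ |
| Iterates converge | ✗ | ✓ | almost surely |
| Accumulation points are stationary | ✗ | ✓ | almost surely |
| Worst-case $T_\epsilon$ | $\infty$ | $\Theta(\delta^{-1}\epsilon^{-2})$ | $\mathcal O(\min(n\epsilon^{-2},\epsilon^{-3}))$ in expectation |

## 5 Conclusion

An upper bound on the Hessian makes StableMDS monotone, but it does not ensure convergence. In a fixed order without the safeguard, the method can stall or rotate forever while its gradient stays large. The safeguard restores convergence, for a smoothed stress, at a worst-case cost proportional to $1/\delta$. Shuffling restores it without that cost.

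Two questions remain open. We proved failure from a set of starts of positive measure only on the line, and we do not know whether this can happen for $p\ge2$. We also do not know whether shuffling achieves $\mathcal O(\epsilon^{-2})$ sweeps with a constant independent of $n$.

# Supplementary Materials

Notation introduced within a section is local to that section.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $\mathbf x=\mathbf y_i-\mathbf y_j$. The function maximized in the definition of $\|\mathbf x+\mathbf s_i\|_\delta$ is $\delta$-strongly concave. Comparing its maximum with its value at $\mathbf u_\delta(\mathbf x)$ gives

$$\|\mathbf x+\mathbf s_i\|_\delta\ge\|\mathbf x\|_\delta+\langle\mathbf u_\delta(\mathbf x),\mathbf s_i\rangle+\tfrac\delta2\|\mathbf c_{ij}\|^2 .$$

Hence the change in $S_\delta$ is at most $2\langle\mathbf g_i,\mathbf s_i\rangle+L_i\|\mathbf s_i\|^2-\delta\sum_jw_{ij}d_{ij}\|\mathbf c_{ij}\|^2$. Substitute $\mathbf g_i=-L_i\mathbf s_i$. □

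*Proof of Lemma 2.* Since $\mathbf u_\delta$ is odd, the update of $j\prec i$ changes $\mathbf g_i$ by $w_{ij}(-\mathbf s_j+d_{ij}\mathbf c_{ji})$. After all these changes, $\mathbf g_i$ equals $-L_i\mathbf s_i$. □

## B Proof of Theorem 1

**Part (a).** Let $J$ be the decrease of $S_\delta$ in one sweep. Put

$$K^2=\sum_iL_i\|\mathbf s_i\|^2,\qquad B^2=\delta\sum_{i,j}w_{ij}d_{ij}\|\mathbf c_{ij}\|^2,\qquad\kappa=\max\mathbf D/\delta.$$

Lemma 1 gives $K^2+B^2\le J$.

For any vectors $\mathbf a_{ij}$, the Cauchy–Schwarz inequality gives $\|\sum_jw_{ij}\mathbf a_{ij}\|^2/L_i\le\sum_jw_{ij}\|\mathbf a_{ij}\|^2$. In the norm that defines $G$, the three terms of Lemma 2 are therefore at most $K$, $K$ and $\sqrt\kappa B$. Thus

$$G(\mathbf Y)^2\le(2K+\sqrt\kappa B)^2\le(4+\kappa)J.\tag{3}$$

Summing over sweeps proves (a).

**Part (b).** Layouts on a line remain on that line, so it suffices to take $p=1$. Put $\lambda=2\epsilon^2\le1$ and $\kappa=1/\delta$. Let $w_{13}=w_{24}=1$, and give the four cross pairs weight $\lambda$. Every $L_i$ equals $L=1+2\lambda\le3$.

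By the intermediate value theorem, some $\theta\in(0,1)$ satisfies

$$\lambda(\theta+\theta^3+2\theta^4)=(1-\theta^2)(\kappa+\theta^2).\tag{4}$$

In particular, $1-\theta^2\le4\lambda\delta$. Put $x_k=\theta^k/(4\sqrt\lambda)$, and start from $y_{k+1}=(-1)^k(\frac12+x_k)$ for $k=0,\dots,3$.

We claim that after $m$ updates the points lie at $(-1)^k(\frac12+x_k)$ for $m\le k\le m+3$, and that the point with $k=m$ moves next. In such a layout, the distance within each of the pairs $\{1,3\}$ and $\{2,4\}$ is at most $x_0(1-\theta^2)\le\delta$. The cross distances exceed $1\ge\delta$. The moving point therefore has

$$(-1)^mg=(1-\kappa)(x_m-x_{m+2})+\lambda(2x_m+x_{m+1}+x_{m+3}).$$

It lands at $(-1)^m(\frac12+x)$, where

$$Lx=\kappa x_m+(1-\kappa)x_{m+2}-\lambda(x_{m+1}+x_{m+3}).$$

By (4), $x=x_{m+4}$, which proves the claim.

The terms internal to a pair cancel in $g_1+g_3$ and in $g_2+g_4$, with or without smoothing. Both sums have absolute value $2\lambda(x_m+\dots+x_{m+3})\ge2\sqrt\lambda\,\theta^{m+3}$. Consequently,

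$$G^2\ge\frac{4\lambda}{L}\theta^{2(m+3)}\ge\lambda\big(1-4\lambda\delta(m+3)\big).$$

This exceeds $\epsilon^2$ whenever $m+3<1/(16\delta\epsilon^2)$. Taking $m=4t$ gives the bound on $T_\epsilon$.

Finally, $S(\mathbf Y^{(0)})\le2+4\lambda(2x_0)^2=3$. Also $S_\delta\ge0$, because a pair at distance $r\le\delta$ contributes its weight times $r^2-r^2/\delta-\delta+1\ge(1-\delta)^2$. Hence $\Delta\le3$. □

## C Proof of Theorem 2

Condition on the layout $\mathbf Y$ at the start of a sweep. Write $G=G(\mathbf Y)$, and let $J$ be the decrease of $S_\delta$ in that sweep.

**Part (a).** The first point of the sweep is uniform, so Lemma 1 gives $\mathbb EJ\ge G^2/n$.

For the second bound, generate the order by independent uniform times $\tau_i\in[0,1]$. Put $N_i=\sum_{j\prec i}w_{ij}d_{ij}$ and $m_i=\sum_jw_{ij}d_{ij}$. Then $\mathbb E[N_i\mid\tau_i]=\tau_im_i$, and $\sum_im_i^2/L_i\le\Gamma^2$ by Cauchy–Schwarz.

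The last term in Lemma 2 has norm at most $2N_i$. Bounding the first two terms as in Section B gives

$$\sum_i\frac{(\|\mathbf g_i\|-2N_i)_+^2}{L_i}\le4J .$$

Jensen's inequality, followed by the triangle inequality, yields

$$4\,\mathbb EJ\ge\int_0^1\sum_i\frac{(\|\mathbf g_i\|-2\tau m_i)_+^2}{L_i}\,d\tau\ge\int_0^1(G-2\tau\Gamma)_+^2\,d\tau\ge\min\Big(\frac{G^2}3,\frac{G^3}{6\Gamma}\Big).$$

The total decrease is at most $\Delta$, and $G>\epsilon$ before time $T_\epsilon$. Summing either lower bound on $\mathbb EJ$ over $t<T_\epsilon$ proves (a).

**Part (b).** We use the following facts from Bolte et al. (2007). A locally Lipschitz semi-algebraic function $f$ has finitely many Clarke critical values. Near each critical point $\bar x$, it satisfies $|f(x)-f(\bar x)|^\vartheta\le C\operatorname{dist}(0,\partial f(x))$ for some $\vartheta<1$.

Let $\mathcal V$ be the set of critical values of $S_\delta$. The initial sublevel set is compact modulo translations, and $\operatorname{dist}(0,\partial S_\delta)$ is bounded away from zero near any non-stationary layout. A finite cover therefore gives $\vartheta\in[\frac12,1)$ and $C$ such that, on this set,

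$$\operatorname{dist}(S_\delta(\mathbf Y),\mathcal V)^\vartheta\le C\,G(\mathbf Y).$$

The function $\Psi(a)=\int_{\min S_\delta}^a\operatorname{dist}(s,\mathcal V)^{-\vartheta}ds$ is finite. Put $\Phi=J/(G+\sqrt J)$, with $\Phi=0$ if $J=0$. For $a=S_\delta(\mathbf Y)$, the bounds $J\le\Delta$ and $\vartheta\ge\frac12$ give

$$\Psi(a)-\Psi(a-J)\ge\frac J{\operatorname{dist}(a,\mathcal V)^\vartheta+J^\vartheta}\ge c\,\Phi$$

with a constant $c>0$. Hence the sum of $\Phi$ over all sweeps is bounded by a deterministic constant.

With probability at least $1/n$, the first point maximizes $\|\mathbf g_i\|^2/L_i$. In that case $J\ge G^2/n$, and so $\Phi\ge G/(2n)$. Thus $G\le2n^2\,\mathbb E\Phi$. Moreover, $\sqrt J\le G+\Phi$ always holds.

It follows that the sums of $G$ and of $\sqrt J$ over all sweeps have finite expectation. By Lemma 1, a sweep moves the layout by at most $\sqrt{J/\min_iL_i}$. Almost surely, then, the iterates converge and $G\to0$. The limit is stationary because the Clarke subdifferential has a closed graph.

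If $\delta>0$, Inequality (3) gives $G=\mathcal O(\Phi)$ for every order, and the same argument applies without expectations.

**Part (c).** Use the instance of Section B, and put $\ell=\lambda^{-1/2}\ge10$. Start from $y_1=-y_2=(\ell+1)/2$ and $y_3=-y_4=(\ell-1)/2$. Then $\Delta\le4\lambda\ell^2=4$.

Suppose that the cross distances lie in $[\ell/2,2\ell]$, and that $y_1-y_3$ and $y_4-y_2$ are within $4/\ell$ of $1$. The safeguard is then inactive. Let $\sigma=1$ if the moving point is the outer member of its pair, and $\sigma=-1$ otherwise. Let $\Sigma\in[\ell,4\ell]$ be the sum of its partner's cross distances.

By (2), its new outward offset from the partner is $(\sigma+2\lambda-\lambda\Sigma)/L$, which is within $4/\ell$ of $\sigma$. The condition on the pairs is thus preserved, and the point moves by at most $8/\ell$.

During the first $\ell^2/20$ updates, each cross distance changes by at most $0.4\ell$, so both suppositions persist. Throughout these updates,

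$$|g_1+g_3|=|g_2+g_4|\ge4\lambda(\ell/2-1)\ge1.6\sqrt\lambda .$$

Hence $G^2\ge2.56\lambda/L>\epsilon^2$, and $T_\epsilon\ge\ell^2/80=1/(160\epsilon^2)$. □

## D Proof of Theorem 3

Put $\lambda=1/R$ and $L=1+2\lambda$. While the pairs $\{1,3\}$ and $\{2,4\}$ are separated, let $\sigma=1$ if the moving point is the outer member of its pair, and $\sigma=-1$ otherwise. Let $\Sigma$ be the sum of the distances from its partner to the other two points. By (2), its new outward offset from the partner is

$$(\sigma+2-\lambda\Sigma)/L.\tag{5}$$

**Step 1: The First Sweep.** While the diameter is at most $9$, we have $\lambda\Sigma\le\frac12$, so (5) is positive. Points 1 and 2 thus land outside their partners, at offsets at most $3$. Points 3 and 4 then have $\sigma=-1$ and land outside their partners, at offsets at most $1$. The diameter indeed stays at most $1+3+3+1+1=9$.

**Step 2: Induction.** Let $s=1-2\lambda\cdot(\text{diameter})$, and let $\beta$ be the distance within the pair that moved last. After the first sweep, $0<\beta\le1\le2s$, and the next point to move is the inner member of its pair.

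Whenever an inner point moves, $\Sigma=2\cdot(\text{diameter})-\beta$. If $0<\beta\le2s$, then (5) is positive, and the new values are

$$\beta^+=\frac{s+\lambda\beta}L,\qquad s^+=s-2\lambda\beta^+=\frac{s-2\lambda^2\beta}L .$$

These satisfy $0<\beta^+\le s$ and $(1-2\lambda)s\le s^+\le s/L$. Hence $0<\beta^+\le2s^+$. The moving point has become the outer member of its pair, so the induction continues forever.

**Step 3: Conclusion.** Both $s$ and $\beta$ tend to zero geometrically. The iterates therefore converge to two coincident pairs at distance $R/2$, whose stress is $2+4\lambda(R/2)^2=R+2$.

All cross distances remain at most $R/2$, so $|g_1+g_3|=|g_2+g_4|\ge2$ and $G^2\ge4/L>1$. At the limit, the terms internal to a pair cancel in the same sums for every Clarke subgradient. The limit is therefore not stationary.

On the line, Stress Majorization minimizes the upper bound

$$\sum_{i<j}w_{ij}\Big(y_i-y_j-d_{ij}\operatorname{sign}\big(y_i^{(0)}-y_j^{(0)}\big)\Big)^2\ge S(\mathbf Y).$$

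Keep the initial order, give each pair length $1$, and place the centers of the pairs $R$ apart. The bound then equals $2/R$. □

## E Proof of Theorem 4

Planar layouts remain planar, so we work in $\mathbb R^2=\mathbb C$. Write $\langle a,b\rangle=\operatorname{Re}(\bar ab)$, $a\times b=\operatorname{Im}(\bar ab)$ and $u(x)=x/|x|$. With $P_{ij}(x)=w_{ij}(d_{ij}u(x)-x)$, update (2) reads

$$L_i(y_i^+-y_i)=\sum_jP_{ij}(y_i-y_j).$$

A sweep visits the *inner* triples $\mathcal A=(a_0,a_1,a_2)$ and $\mathcal B=(b_0,b_1,b_2)$, and then $N=35$ *outer* points. Labels within a triple are taken modulo $3$.

### Step 1: A Leapfrogging Triple

Let $z_0,z_1,z_2$ be the positions of $\mathcal A$ before a sweep, and $z_3,z_4,z_5$ its positions afterward. Put $h_k=z_{k+1}-z_k$. When $a_k$ moves from $z_k$, its companions are at $z_{k+1}$ and $z_{k+2}$. For $k=0,1,2$, its update is therefore equivalent to

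$$c_k\,u(h_k)+\tilde c_k\,u(h_k+h_{k+1})=F_k.\tag{6}$$

Here $c_k$ and $\tilde c_k$ are the products $w_{ij}d_{ij}$ for the pairs $a_ka_{k+1}$ and $a_ka_{k+2}$, and

$$F_k=\sum_{j\notin\mathcal A}P_{a_kj}(z_k-y_j)+w_{a_ka_{k+1}}h_k+w_{a_ka_{k+2}}(h_k+h_{k+1})-L_{a_k}(h_k+h_{k+1}+h_{k+2}).\tag{7}$$

The same formulas hold for $\mathcal B$, whose variables carry primes.

The map $(e,f)\mapsto c_ke+\tilde c_kf$ on pairs of unit vectors is a local diffeomorphism wherever $e\times f\ne0$. Near a reference solution, the equation $c_ke_k+\tilde c_kf_k=F_k$ thus determines unit vectors $e_k,f_k$ as smooth functions of $F_k,c_k,\tilde c_k$. With $e_3=e_0$, define

$$q_k=\frac{e_k\times f_k}{f_k\times e_{k+1}},\qquad\rho=q_0q_1q_2,\qquad v=e_0+q_0e_1+q_0q_1e_2.\tag{8}$$

By construction, $e_k+q_ke_{k+1}$ is a real multiple of $f_k$. Under constant forces, $\rho$ is the factor by which the triple scales in a sweep, and $|h_0|v$ is the displacement of $a_0$. A small common rotation of the $F_k$ leaves $\rho$ unchanged.

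As the reference, take $c_k=\tilde c_k=1$ and the 3-periodic gaps

$$h_0=-1+\eta-\mathrm i,\qquad h_1=1,\qquad h_2=-1-\eta+\mathrm i .$$

Put $e_k=u(h_k)$, $f_k=u(h_k+h_{k+1})$, $F_k^\circ=e_k+f_k$ and $F^\circ=\sum_kF_k^\circ$. Then $q_k=|h_{k+1}|/|h_k|$, $\rho=1$ and $v=-1/|h_0|$. Near this reference, $q_k>0$ and $e_k+q_ke_{k+1}$ is a *positive* multiple of $f_k$.

At $\eta=0$, the arguments of $e_0,f_0,e_1,f_1,e_2,f_2$ are $225^\circ,270^\circ,0^\circ,90^\circ,135^\circ,180^\circ$. Hence $\operatorname{Re}F^\circ=-\sqrt2$, and differentiating (8) gives

$$d\log\rho=(d\arg f_0-2\,d\arg e_0)+d\arg f_1+2(d\arg f_2-d\arg e_2).$$

Differentiating $e_k+f_k=F_k$ gives

$$d\arg e_k=\frac{\langle dF_k,f_k\rangle}{e_k\times f_k},\qquad d\arg f_k=-\frac{\langle dF_k,e_k\rangle}{e_k\times f_k}.$$

At $\eta=0$, the derivatives $\varrho_k=\partial\log\rho/\partial\operatorname{Im}F_k$ are therefore

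$$(\varrho_0,\varrho_1,\varrho_2)=(1+2\sqrt2,\ 0,\ -2).$$

Fix a small $\eta>0$. Then $\operatorname{Im}F^\circ=1/|h_2|-1/|h_0|<0$. Next rotate the whole reference clockwise by a sufficiently small angle, which makes $\operatorname{Im}v$ positive. The rotated reference satisfies

$$\rho=1,\quad\operatorname{Re}v<0<\operatorname{Im}v,\quad\operatorname{Re}F^\circ<0,\quad\operatorname{Im}F^\circ<0,\quad\sum_k\varrho_k>0,\quad\varrho_2<\varrho_1.\tag{9}$$

For $\mathcal B$, use the branch of directions near $-e_k,-f_k$, and the forces

$$(F_0'^\circ,F_1'^\circ,F_2'^\circ)=-(F_0^\circ,\ F_1^\circ-\mathrm i\tau,\ F_2^\circ+\mathrm i\tau).$$

Since $\varrho_2<\varrho_1$, a small $\tau>0$ gives $\rho'<1$.

Finally, put $Q^\circ_{a_k}=F_k^\circ-3$ and $Q^\circ_{b_k}=F_k'^\circ+3$. These six numbers sum to zero and have modulus at most $5$.

### Step 2: The Data

Let $X^\circ\in\mathbb C^N$ list the $N$-th roots of unity. For each inner point $l$, put $\pi_l=2Q_l^\circ/N$. Since $\sum_l|\pi_l|^2\le600/N^2<\frac12$, there are vectors $o_l\in\mathbb R^6$ such that the $(\pi_l,o_l)\in\mathbb R^8$ have Gram matrix $\frac12\mathbf I$.

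Take unit weights, and let $\mathbf D$ be the distance matrix of the points $\chi\cdot(\pi_l,o_l)$ and $(X_j^\circ,0)$, where $\chi>0$ is small. All inner distances equal $\chi$. For inner $l$ and outer $j$,

$$d_{lj}=1-\chi\langle X_j^\circ,\pi_l\rangle+\mathcal O(\chi^2).$$

Let $U(X,Z)$ be the part of the stress involving at least one outer point, where $X$ and $Z$ are the outer and inner positions. For $\chi=0$, the function $U(\cdot,0)$ vanishes at $X^\circ$, so its Hessian there is positive semidefinite. A kernel vector preserves all distances among $0$ and the $X_j^\circ$ to first order. The kernel is therefore $\mathbb R\,\mathrm iX^\circ$.

Apply the implicit function theorem on the slice through $X^\circ$ orthogonal to $\mathrm iX^\circ$, and use rotational invariance. For all nearby $(\mathbf W,\mathbf D)$ we obtain a critical point $X^*$ of $U(\cdot,0)$, smooth in the data. Its Hessian is positive semidefinite with kernel $\mathbb R\,\mathrm iX^*$.

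Let $Q_l=\sum_{j\text{ outer}}P_{lj}(-X_j^*)$. Let $\gamma_l$ be the sum of $w_{lj}d_{lj}$ over $j$ in the triple that does not contain $l$.

For our data, $\nabla_XU(X,0)$ involves the $d_{lj}$ only through $\sum_ld_{lj}=6+\mathcal O(\chi^2)$. Hence $X^*=X^\circ+\mathcal O(\chi^2)$, and

$$Q_l=\chi\sum_j\langle X_j^\circ,\pi_l\rangle X_j^\circ+\mathcal O(\chi^2)=\chi Q_l^\circ+\mathcal O(\chi^2),\qquad\gamma_l=3\chi .$$

Let $R(\varphi)$ be $\log\rho$ at the forces $Q_{a_k}+\gamma_{a_k}e^{\mathrm i\varphi}$. Dividing the forces and the coefficients in (6) by $\chi$ does not change the directions. So, as $\chi\to0$, $R$ converges in $C^1$ near $0$ to its counterpart for the reference. By (9), that counterpart vanishes at $0$ and has positive derivative there.

For small $\chi$, it follows that $R$ has a zero $\varphi^*=o(1)$ with positive derivative. Replacing $X^*$ by $e^{-\mathrm i\varphi^*}X^*$ moves this zero to $0$.

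Put $Q=\sum_kQ_{a_k}$ and $\gamma=\sum_k\gamma_{a_k}$. Write $-v_1+\mathrm iv_2$ for $v$ at the forces $Q_{a_k}+\gamma_{a_k}$, and $\rho'_*$ for $\rho'$ at the forces $Q_{b_k}-\gamma_{b_k}$. For a fixed small $\chi$, Step 1 gives

$$R(0)=0,\quad\dot R(0)>0,\quad v_1,v_2>0,\quad\operatorname{Re}Q<-\gamma,\quad\operatorname{Im}Q<0,\quad\rho'_*<1.\tag{10}$$

The zero of $R$ is simple and the inequalities are strict. Hence (10) can be arranged for all $(\mathbf W,\mathbf D)$ in a neighborhood of these data. This is the open set in the theorem, and we fix one of its members.

### Step 3: Response of the Outer Points

At $(X^*,0)$, let $H=\frac12\nabla^2_{XX}U$ and $K=\frac12\nabla^2_{XZ}U$, viewed as real matrices, and put $\nu=\mathrm iX^*$. Let $M$ be the strictly lower block-triangular part of $H$ plus the diagonal blocks $L_j\mathbf I$.

The diagonal blocks of $H$ satisfy $H_{jj}\preceq L_j\mathbf I$, by Inequality (3) of Fang et al. (2025). Hence $M+M^\top-H\succ0$. Since $H\nu=0$, we have $\mu:=1/(\nu^\top M\nu)>0$. The subspace $E=\{x:\nu^\top Mx=0\}$ is a complement of $\nu$, and $H$ defines a norm on it.

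Hold the inner points at a small $Z$, and update the outer points from $X^*+x$, where $x\in E$ is small. The result can be written as $e^{\mathrm i\omega}(X^*+x^+)$, with $\omega$ and $x^+\in E$ smooth in $(x,Z)$. To first order,

$$\omega\nu+x^+=x-M^{-1}(Hx+KZ).\tag{11}$$

The map $T=\mathbf I-M^{-1}H$ preserves $E$. For non-zero $x\in E$ and $s=M^{-1}Hx\neq0$, the standard Gauss–Seidel identity gives

$$\|x\|_H^2-\|Tx\|_H^2=s^\top(M+M^\top-H)s>0 .$$

Thus $T$ is a strict contraction on $E$.

Rotational invariance gives $\langle\mathrm iX,\nabla_XU\rangle+\langle\mathrm iZ,\nabla_ZU\rangle=0$. Differentiate this in $Z$ at $(X^*,0)$, where $\nabla_{Z_l}U=-2Q_l$. The result is $\nu^\top KZ=-\sum_lQ_l\times Z_l$.

Multiplying (11) by $\nu^\top M$ now identifies $\omega$. For some $\vartheta<1$ and all small $(x,Z)$,

$$\omega=\mu\sum_lQ_l\times Z_l+\mathcal O(\|x\|^2+\|Z\|^2),\qquad\|x^+\|_H\le\vartheta\|x\|_H+\mathcal O(\|Z\|).\tag{12}$$

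### Step 4: Construction of an Exact Run

We obtain the whole run as a fixed point in a space of sequences. Each sweep is described in a frame that turns with the outer points. By (10), the following constants are positive:

$$m=-\mu\operatorname{Im}Q,\quad\ell_*=\frac m{v_2},\quad r_*=\frac1{\ell_*v_1},\quad\alpha=\sqrt{mr_*\dot R(0)},\quad\beta=\frac\alpha{\dot R(0)} .$$

*Candidates.* Number the sweeps by $t\ge t_0$, where $t_0$ is large. A candidate consists of real sequences $\lambda_t,\zeta_t^+,\zeta_t^-$ and complex sequences $\xi_t',h_{t,k},h'_{t,k}$, for $0\le k\le4$, such that

$$|\lambda_t|\le t^{-1/8},\qquad|\zeta_t^\pm|\le t^{-1/4},\qquad|\xi_t'|,\ |h_{t,k}|,\ |h'_{t,k}|\le t^{-15/8}.\tag{13}$$

The candidates form a convex set that is compact in the product topology. All constants in $\mathcal O(\cdot)$ below are independent of the candidate and of $t_0$.

Define $\sigma_t,\psi_t$ by $\zeta_t^\pm=\sigma_t\pm\psi_t$, and put

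$$r_t=\frac{r_*e^{\lambda_t}}t,\qquad\varphi_t=\frac{\beta\psi_t}{\sqrt t}=\mathcal O(t^{-3/4}),\qquad\xi_t=r_te^{\mathrm i\varphi_t},\qquad\ell_t=\ell_*r_t^2e^{\sigma_t}.$$

The proposed positions of the triples in sweep $t$ are

$$z_{t,k}=\xi_t+\sum_{j<k}h_{t,j},\qquad z'_{t,k}=\xi'_t+\sum_{j<k}h'_{t,j}\qquad(0\le k\le5).$$

*Outer points.* Start with $x_{t_0}=0$. Apply Step 3 in each sweep, with $Z$ given by the positions with $k=3,4,5$. This defines $x_{t+1}$ and $\omega_t$. By (12) and induction,

$$x_t=\mathcal O(1/t),\qquad\omega_t=mr_t+\mathcal O(t^{-7/4}).\tag{14}$$

Put $\theta_t=\sum_{t_0\le s<t}\omega_s$.

*Directions.* Evaluate (7) with the outer points at $X^*+x_t$. For $\mathcal A$ use the old positions of $\mathcal B$, and for $\mathcal B$ use the new positions of $\mathcal A$. Every direction from $\mathcal B$ to $\mathcal A$ is $e^{\mathrm i\varphi_t}+\mathcal O(t^{-7/8})$, so

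$$F_{t,k}=Q_{a_k}+\gamma_{a_k}e^{\mathrm i\varphi_t}+\mathcal O(t^{-7/8}),\qquad F'_{t,k}=Q_{b_k}-\gamma_{b_k}+\mathcal O(t^{-3/4}).$$

These forces determine $e_{t,k},f_{t,k}$ for $k\le2$. Extend them by $e_{t,k+3}=e^{\mathrm i\omega_t}e_{t+1,k}$ and $f_{t,k+3}=e^{\mathrm i\omega_t}f_{t+1,k}$. Define $q_{t,0},\dots,q_{t,3}$, $\rho_t$ and $v_t$ by (8), using these extended directions in place of the convention $e_3=e_0$. Do the same for $\mathcal B$. Then

$$v_t=-v_1+\mathrm iv_2+\mathcal O(t^{-3/4}),\qquad\log\rho_t=\dot R(0)\varphi_t+\mathcal O\big(t^{-7/8}+|\varphi_{t+1}-\varphi_t|\big).$$

Also $\rho_t'\le(1+\rho'_*)/2<1$. Put $\ell'_{t_0}=t_0^{-2}$ and $\ell'_{t+1}=\rho'_t\ell'_t$. This sequence decays geometrically, and $\ell'_t\le t^{-2}$.

*Matching conditions.* To make consecutive sweeps of $\mathcal A$ fit together, we require

$$\xi_{t+1}=e^{-\mathrm i\omega_t}(\xi_t+\ell_tv_t),\qquad\ell_{t+1}=\rho_t\ell_t.\tag{15}$$

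Let $I_t=-\mathrm i\omega_t+\log(1+\ell_tv_t/\xi_t)$, with the principal logarithm. By (14) and the choice of $\ell_*$ and $r_*$,

$$\operatorname{Re}I_t=-\frac{e^{\lambda_t+\sigma_t}}t+\mathcal O(t^{-7/4}),\qquad\operatorname{Im}I_t=mr_t(e^{\sigma_t}-1)+\mathcal O(t^{-7/4})=\frac{mr_*\sigma_t}t+\mathcal O(t^{-11/8}).$$

Conditions (15) follow from the three equations below. In each line, the second equality defines the error term.

$$\begin{aligned}
\lambda_{t+1}&=\lambda_t+\log(1+1/t)+\operatorname{Re}I_t&&=(1-1/t)\lambda_t+E_t^\lambda,\\
\psi_{t+1}&=\beta^{-1}\sqrt{t+1}\,(\varphi_t+\operatorname{Im}I_t)&&=\psi_t+\alpha t^{-1/2}\sigma_t+E_t^\psi,\\
\sigma_{t+1}&=\sigma_t+\log\rho_t-2\operatorname{Re}I_t&&=\sigma_t+\alpha t^{-1/2}\psi_t+E_t^\sigma.
\end{aligned}\tag{16}$$

Since $\alpha\beta=mr_*$ and $\beta\dot R(0)=\alpha$, the preceding estimates give

$$E_t^\lambda=\mathcal O(t^{-5/4}),\qquad E_t^\psi=\mathcal O(t^{-7/8}),\qquad E_t^\sigma=\mathcal O\big(t^{-7/8}+|\varphi_{t+1}-\varphi_t|\big).$$

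Let $\bar E_t^\sigma$ be $E_t^\sigma$ clipped to the interval $[-t^{-4/5},t^{-4/5}]$.

*The fixed-point map.* Send a candidate to the sequences defined by $\hat\lambda_{t_0}=\hat\zeta^-_{t_0}=0$ and

$$\begin{aligned}
\hat\lambda_{t+1}&=(1-1/t)\lambda_t+E_t^\lambda,&\qquad\hat h_{t,k}&=\ell_t\,q_{t,0}\cdots q_{t,k-1}\,e_{t,k},\\
\hat\zeta^-_{t+1}&=(1-\alpha t^{-1/2})\zeta_t^-+\bar E_t^\sigma-E_t^\psi,&\hat h'_{t,k}&=\ell'_t\,q'_{t,0}\cdots q'_{t,k-1}\,e'_{t,k},\\
\hat\zeta_t^+&=\frac{\zeta^+_{t+1}-\bar E_t^\sigma-E_t^\psi}{1+\alpha t^{-1/2}},&\hat\xi'_t&=-\sum_{s\ge t}e^{\mathrm i(\theta_s-\theta_t)}\ell'_sv'_s .
\end{aligned}$$

For large $t_0$, the image satisfies (13). The right-hand column is $\mathcal O(t^{-2})$, and

$$\begin{aligned}
|\hat\lambda_{t+1}|&\le t^{-1/8}-t^{-9/8}+\mathcal O(t^{-5/4})\le(t+1)^{-1/8},\\
|\hat\zeta^-_{t+1}|&\le t^{-1/4}-\alpha t^{-3/4}+\mathcal O(t^{-4/5})\le(t+1)^{-1/4},\\
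|\hat\zeta_t^+|&\le\frac{t^{-1/4}+\mathcal O(t^{-4/5})}{1+\alpha t^{-1/2}}\le t^{-1/4}.
\end{aligned}$$

Each output coordinate is a continuous function of finitely many inputs, or a uniformly convergent series of such functions. The map is therefore continuous in the product topology. By the Schauder–Tychonoff theorem, a continuous self-map of a non-empty compact convex subset of a locally convex Hausdorff space has a fixed point. Fix one.

*The fixed point is a run.* Subtracting the equations for $\zeta^\pm$ gives the equation for $\psi$ in (16). Hence $\varphi_{t+1}-\varphi_t=\operatorname{Im}I_t=\mathcal O(t^{-5/4})$, and so $E_t^\sigma=\mathcal O(t^{-7/8})$. The clipping is thus inactive, and all of (16) holds. This proves (15). The primed version of (15) holds by the definitions of $\ell'_t$ and $\hat\xi'_t$.

The formula for $\hat h$ gives $u(h_{t,k})=e_{t,k}$ and $u(h_{t,k}+h_{t,k+1})=f_{t,k}$. Hence (6) holds, and likewise for $\mathcal B$. Every proposed sweep is therefore an exact sweep of StableMDS.

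By (15) and the identity $q_{t,3}=q_{t+1,0}$,

$$z_{t,3}=e^{\mathrm i\omega_t}z_{t+1,0},\qquad h_{t,3}=e^{\mathrm i\omega_t}h_{t+1,0},\qquad h_{t,4}=e^{\mathrm i\omega_t}h_{t+1,1}.$$

The same holds for $\mathcal B$, and the outer points match by construction. Thus sweep $t$ ends at $e^{\mathrm i\omega_t}$ times the start of sweep $t+1$. Updates commute with rotations, so multiplying sweep $t$ by $e^{\mathrm i\theta_t}$ produces a single exact run. Renumbering its sweeps from $0$ does not affect the asymptotic claims.

### Step 5: Conclusion

Let $\mathbf Y^*$ have its inner points at $0$ and its outer points at $X^*$. Every layout during sweep $t$ equals $e^{\mathrm i\theta_t}\mathbf Y^*+\mathcal O(1/t)$.

By (14), $t\omega_t\to mr_*>0$. Hence $\theta_t=(mr_*+o(1))\log t$ tends to infinity while its increments tend to zero. The accumulation points are therefore exactly the rotations of $\mathbf Y^*$.

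The points of a triple never coincide, because their differences are non-zero multiples of the unit vectors $e_{t,k}$ and $f_{t,k}$, or of their primed versions. The two triples have diameter $\mathcal O(t^{-2})$ and are at a distance of order $1/t$. The outer points stay away from one another and from the origin.

In $\sum_{l\in\mathcal A}\mathbf g_l$, the terms internal to $\mathcal A$ cancel. Throughout sweep $t$, this sum equals

$$-e^{\mathrm i\theta_t}\big(Q+\gamma+\mathcal O(t^{-3/4})\big).$$

Since $Q+\gamma\ne0$ by (10), and $t_0$ is large, $G$ is bounded away from zero.

For any Clarke subgradient at $\mathbf Y^*$, the components in $\mathcal A$ sum to $-2Q$ plus a vector of norm at most $2\gamma$. This is non-zero because $|Q|>\gamma$. Hence neither $\mathbf Y^*$ nor any of its rotations is stationary. □

**Remark (non-convergent distances).** Add a point that is updated last and is joined only to $b_0$, with weight $1$ and target distance $2$. Start it at distance $2$ from $b_0$. Each of its updates restores this distance, so it exerts no force when $b_0$ moves. Its only effect on the other points is to increase $L_{b_0}$ in (7), which changes none of the estimates above.

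Its step is no longer than that of $b_0$, which is $\mathcal O(t^{-2})$. It therefore converges to a point at distance $2$ from the origin. The ring keeps turning, so the distances from this point to the outer points do not converge.
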